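# How many cuts does the arc formulation of the Cardinality Constrained Multi-cycle Problem (CCMcP) need?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Cardinality Constrained Multi-cycle Problem (CCMcP) models kidney exchange. It asks for vertex-disjoint directed cycles, each with at most $K$ arcs, of maximum total weight. Polyhedral studies of the problem seek inequalities in the arc variables that are valid on the complete digraph with $n$ vertices, in order to strengthen the assignment relaxation.

We ask how large a family of such cuts must be if it is to give a bound within a factor $\rho$ of the optimum, for every digraph on $n$ vertices and all nonnegative weights. For fixed $K\ge5$ and all $\rho\ge2$, the answer is $2^{\Theta(n+n^2/\rho)}$. For fixed $K\ge4$, every constant factor $\rho>1$ takes $2^{\Theta(n^2)}$ cuts. The case $K=3$ is different: the answer is $2^{\Theta(n^2)}$ for fixed $1<\rho<3/2$, but only $2^{\Theta(n)}$ for $\rho\ge7/2$. In particular, for fixed $K\ge5$, cuts indexed by a bounded number of paths, vertex sets or orderings leave a worst-case gap of $\Omega(n/\log n)$, even when the objective is the number of transplants. The lower bounds carry over to the problem with chains.

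**Keywords:** Integer programming, cardinality constrained cycle problems, kidney exchange, valid inequalities, integrality gap

## 1 INTRODUCTION

Mak-Hau (2015) studied the arc formulation of the CCMcP, strengthened its path constraints, and proposed to dualise strong cuts over an assignment relaxation. This paper determines how good the resulting root bound can be in the worst case, as a function of the number of cuts available. The lower bounds allow arbitrary coefficients, so they also apply to classes of cuts not yet discovered. As in that study, the cuts are derived on the complete digraph, and the variables of missing arcs are then set to zero.

## 2 THE CARDINALITY CONSTRAINED MULTI-CYCLE PROBLEM

### 2.1 Related problems

Kaibel and Weltge (2015) bound the size of integer programs without additional variables by exhibiting many points, no two of which can be cut off by one valid inequality. Faenza and Sanità (2015) and Kolliopoulos and Moysoglou (2013) use similar arguments for approximate formulations of knapsack and capacitated facility location. These are the closest precedents for our question, and Proposition 4 uses their method. Dey et al. (2015) study polytopes that sparse cuts approximate poorly, even with the help of many dense cuts.

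### 2.2 A brief review of the literature

The arc and cycle formulations are due to Roth et al. (2007) and Abraham et al. (2007). Mak-Hau (2015) gave the dimension of the arc polytope, some of its facets, and three strengthenings of the path constraints. Further constraints and polyhedral results appear in Mak-Hau (2018) and Lam and Mak-Hau (2020).

With additional variables, Dickerson et al. (2016) attain the bound of the cycle formulation in polynomial size. That bound is within a factor $K$ of the optimum (see Lemma 1). We know of no earlier lower bound on the number of arc inequalities needed for a given factor.

### 2.3 The arc formulation

Let $(V,A)$ be the complete loopless digraph on $n$ vertices. A directed cycle is *short* if it has at most $K$ arcs. A *solution* is a set of vertex-disjoint short cycles, and $P_{n,K}$ is the convex hull of the incidence vectors of solutions. A *cut* is any inequality valid for $P_{n,K}$.

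We write $e_{ij}$ for a unit vector and $\chi^C$ for the incidence vector of a path or cycle $C$. The sum of $x$ over an arc set $F$ is $x(F)$, and its sum over the arcs from $S$ to $R$ is $x(S,R)$. The *throughput* of a vertex $v$ is $x(\delta^+(v))$.

An *instance* is an arc set $D\subseteq A$ with weights $w\ge0$. Its optimal value is $\mathrm{OPT}$.

**Model 1** (The arc relaxation with a family $\mathcal F$ of cuts).

$$
\begin{aligned}
\mathrm{LP}_{\mathcal F}=\max\quad&\textstyle\sum_{a\in D}w_ax_a\\
\text{s.t.}\quad&x(\delta^+(v))=x(\delta^-(v))\le1,&&\forall v\in V,\\
&x\ge0,\quad x(A\setminus D)=0,\\
&x\text{ satisfies every cut in }\mathcal F.
\end{aligned}
$$

**Definition 1.** A family $\mathcal F$ has *gap at most* $\rho$ if $\mathrm{LP}_{\mathcal F}\le\rho\,\mathrm{OPT}$ for every instance on $V$. The least size of such a family is $N_K(n,\rho)$.

Without cuts, Model 1 is an assignment problem and has integral vertices. By weak duality, dualising any members of $\mathcal F$ over that problem gives a Lagrangean bound of at least $\mathrm{LP}_{\mathcal F}$.

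## 3 A POLYHEDRAL STUDY OF THE CCMcP

Throughout, $K\ge3$ is fixed, $n$ is sufficiently large, and logarithms are binary. Constants may depend on $K$, and on $\rho$ when $\rho$ is said to be fixed.

**Theorem 1.** Let $K\ge5$. Uniformly for $2\le\rho<\infty$,

$$\log N_K(n,\rho)=\Theta(n+n^2/\rho).$$

Moreover, there is $c>0$ such that the following holds for $1\le\rho\le cn$. Let $\mathcal F$ consist of at most $2^{cn^2/\rho}$ arbitrary cuts, together with any number of cuts having at most $cn^2/\rho$ nonzero coefficients. Then $\mathrm{LP}_{\mathcal F}>\rho\,\mathrm{OPT}$ for some instance with unit weights.

**Theorem 2.** Uniformly for $2\le\rho<\infty$, the quantity $\log N_4(n,\rho)$ is $\Omega(n+n^2/\rho^5)$ and $O(n+n^2/\rho)$. For all fixed $K\ge4$ and $\rho>1$, we have $\log N_K(n,\rho)=\Theta(n^2)$.

**Theorem 3.** For $7/2\le\rho<\infty$, we have $\log N_3(n,\rho)=\Theta(n)$. For fixed $1<\rho<3/2$, we have $\log N_3(n,\rho)=\Theta(n^2)$, and this lower bound holds even for $D=A$ with weights in $\{0,1\}$.

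A class indexed by a bounded number of paths, vertex sets or orderings has $2^{O(n\log n)}$ members. For $K\ge5$, its gap is therefore $\Omega(n/\log n)$.

### 3.1 Families of cuts with small gap

The first family combines jump constraints, in the sense of Dahl (1999), for many roots at once.

**Proposition 1.** For every integer $1\le r\le n$,

$$N_K(n,K^2r)\le r\,2^n(K+1)^{n\lceil n/r\rceil}.$$

**Proof.** Partition $V$ into $r$ groups of size at most $\lceil n/r\rceil$. Choose a group $I$, a set $T\subseteq V$, and for each $i\in I\setminus T$ a map $d_i:V\setminus T\to\{0,\dots,K\}$ with $d_i(i)=0$. Let:

- $W$ be the set of arcs $(i,j)$ with $i\in I$ such that $i\in T$, $j\in T$, or $d_i(j)=K$; and
- $J$ be the set of arcs $(u,v)$ avoiding $T$ such that $d_i(u)>d_i(v)+1$ for some $i$.

For every such choice, include the inequality

$$x(W)\le K|T|+Kx(J).\tag{1}$$

A short cycle that uses $(i,j)\in W$ and avoids $T$ takes $d_i$ from $K$ to $0$ in at most $K-1$ steps, so it uses an arc of $J$. Thus at most $|T|+x(J)$ cycles of a solution meet $W$, and (1) is valid.

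Now let $x$ be feasible in Model 1. Build a solution in $D$ greedily, each time adding a disjoint short cycle whose heaviest arc is as heavy as possible. For $\theta\ge0$, let $\gamma(\theta)$ count the chosen cycles with an arc of weight above $\theta$, and let $T$ be their vertex set. Then $T$ meets every short cycle of $D$ with such an arc.

Let $d_i(v)$ be the distance from $v$ to $i$ in $D-T$, truncated at $K$. Then $J\cap D=\emptyset$, and $W$ contains every arc of weight above $\theta$ with tail in $I$. Summing (1) over the groups gives $x(\{a\in D:w_a>\theta\})\le rK^2\gamma(\theta)$. Hence

$$wx\le rK^2\int_0^\infty\gamma(\theta)\,d\theta\le rK^2\,\mathrm{OPT}.\qquad\square$$

**Proposition 2.** For fixed $\rho>1$, we have $\log N_K(n,\rho)=O(n^2)$.

**Proof.** For each $D$, let $D'$ be the set of arcs on short cycles of $D$. For $c\in\mathbb R^{D'}$, let $\|c\|$ be the optimal value on $D'$ with weights $|c_a|$. This is a norm, and $|c_a|\le\|c\|$. Put $\varepsilon=1-1/\rho$. By the standard volume argument, the unit ball contains an $\varepsilon$-net of at most $(1+2/\varepsilon)^{n^2}$ points. For every $D$ and every net point $c$, include

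$$x(D\setminus D')\le n\,x(A\setminus D),\qquad \sum_{a\in D'}|c_a|x_a\le1+n\,x(A\setminus D).$$

These are valid because a solution has at most $n$ arcs.

If $x$ is feasible in Model 1, it is supported on $D'$. The number $\mu=\max_{\|c\|\le1}\sum_a|c_a|x_a$ satisfies $\mu\le1+\varepsilon\mu$, so $\mu\le\rho$. $\square$

**Proposition 3.** $N_3(n,7/2)\le n3^{n-1}$.

**Proof.** For each $i\in V$ and all disjoint $S,R\subseteq V\setminus\{i\}$, include

$$x(i,S)+x(R,i)\le x(\delta^-(i))+x(S,R).\tag{2}$$

If the left side equals 2 for a solution, then $i$ lies on a triangle with an arc from $S$ to $R$. Hence (2) is valid.

Let $x$ be feasible in Model 1 and fix $i$. Consider the transportation problem with supplies $x_{ij}$ and demands $x_{ki}$, in which $j$ may ship to $k$ if $j=k$ or $(j,k)\in D$. Taking $R$ to be the set of vertices to which $S$ cannot ship turns (2) into Hall's condition. The problem is therefore feasible. This gives a nonnegative combination of short cycles of $D$ through $i$ that agrees with $x$ on all arcs incident with $i$.

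Add these combinations over all $i$. The sum has weight at least $2wx$. It covers each vertex at most three times, once in each of the roles $i,j,k$. Dividing by 3 gives a fractional cycle packing of weight at least $\frac23wx$.

In a 3-uniform hypergraph with nonnegative weights, a fractional matching has at most $7/3$ times the weight of a best matching (Füredi et al. (1993)). Padding each 2-cycle with a private vertex, we obtain $\frac23wx\le\frac73\mathrm{OPT}$. $\square$

### 3.2 Families with finite gap

Let $\mathcal C$ be the cone generated by the incidence vectors of short cycles. The next lemma is the usual greedy colouring argument.

**Lemma 1.** If $x\in\mathcal C$ and all throughputs are at most $1/K$, then $x\in P_{n,K}$.

**Proof.** Write $x=\sum\lambda_C\chi^C$. Give each cycle $C$ in turn a subset of $[0,1]$ of measure $\lambda_C$, disjoint from the subsets of earlier cycles that share a vertex with $C$. There is room, since the coefficients of all cycles meeting $C$, including $C$, sum to at most 1. A uniform point of $[0,1]$ now selects a solution with mean $x$. $\square$

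**Proposition 4.** If $|\mathcal F|<2^{n-K}-2$, then some instance has $\mathrm{OPT}=0<\mathrm{LP}_{\mathcal F}$.

**Proof.** Take a path $Q$ from $i$ to $j$ with $K-2$ arcs, and a further vertex $t$. Let $R$ contain the other $n-K$ vertices. For each nonempty proper subset $S$ of $R$, put

$$y^S=2\sum_{v\in S}\chi^{(j,v,t)}+2\sum_{v\in R\setminus S}\chi^{(v,i,t)}+\chi^Q-e_{it}-e_{tj},$$

where the triples denote directed triangles. Then $x^S=y^S/(2nK)$ is a nonnegative circulation with throughputs at most $1/K$.

Let $D$ be its support, with weight 1 on $Q$ and 0 elsewhere. Every path from $j$ to $i$ in $D$ has at least four arcs, so $\mathrm{OPT}=0<wx^S$.

Let $S\ne S'$, and choose $v$ in their symmetric difference. The midpoint of $y^S$ and $y^{S'}$ is a sum of triangles and of

$$\chi^{(j,v,t)}+\chi^{(v,i,t)}+\chi^Q-e_{it}-e_{tj}=(\chi^Q+e_{jv}+e_{vi})+(e_{vt}+e_{tv}),$$

which is a $K$-cycle plus a 2-cycle. By Lemma 1, the midpoint of $x^S$ and $x^{S'}$ lies in $P_{n,K}$. Each cut therefore removes at most one of the points $x^S$. $\square$

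The path constraints and their strengthenings in Mak-Hau (2015) number $O(n^{K+1})$, so together they have infinite gap.

### 3.3 Systems of gadgets

We now build circulations without short cycles from many independent choices. If one cut removes a large share of them, most choices remain nearly uniform within that share. We will show that the average of the share then lies in $P_{n,K}$, which is impossible.

**Definition 2.** A *system* consists of disjoint *cells* and a set of *gadgets*. A cell $X$ has three vertices $X_s$, $s\in\mathbb Z_3$, and $U$ denotes the set of all cell vertices. A gadget is an ordered triple $(X,Y,Z)$ of distinct cells. We require that:

- every cell lies in the same number $\Delta$ of gadgets; and
- for a gadget $(X,Y,Z)$, no other gadget contains $\{X,Y\}$ or $\{X,Z\}$. We call these pairs *private*.

Fix $1\le k\le K-2$. For each pair $(Y,Z)$ that ends a gadget and all $s\ne s'$, add a *link*: a path of $k$ arcs from $Y_s$ to $Z_{s'}$ with new inner vertices. Gadgets with the same $(Y,Z)$ share these six links.

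For a gadget $g=(X,Y,Z)$ and $r\in\mathbb Z_3$, let $f_g(r)$ have value $1/2$ along each of its links and value 1 on the arcs

$$(X_s,Y_{s+r})\quad\text{and}\quad(Z_{s+r},X_s),\qquad s\in\mathbb Z_3.$$

This is a circulation with throughput 1 at its nine cell vertices. Its support has no cycle going once around $X,Y,Z$, because no link joins equal labels.

For a choice $\omega$ of one value per gadget, put $y^\omega=\sum_gf_g(\omega_g)$. The system is *clean* if no $y^\omega$ has a short cycle in its support. A *mixture* is a vector $\sum_g\sum_rp_g(r)f_g(r)$, where each $p_g$ is a probability distribution. A gadget is *biased* in the mixture if $p_g(r)>1/2$ for some $r$.

**Lemma 2.** The flow $\sum_rp_g(r)f_g(r)$ of an unbiased gadget is a nonnegative combination of cycles with $k+2$ arcs.

**Proof.** For every $s$ and every ordering $(r,r',r'')$ of $\mathbb Z_3$, give the cycle through $X_s,Y_{s+r},Z_{s+r'}$ the coefficient $\frac12-p_g(r'')\ge0$. Each of the arcs $(X_s,Y_{s+r})$ and $(Z_{s+r},X_s)$ receives $1-(1-p_g(r))=p_g(r)$. Each link receives $\sum_{r''}(\frac12-p_g(r''))=\frac12$. $\square$

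The entropy step below is the one used by Impagliazzo et al. (2014) to prove Chang's inequality.

**Lemma 3.** Let $\Phi(y)=\alpha(y+z)$ for a fixed scalar $\alpha$ and vector $z$. Suppose that $\Phi$ maps every mixture with at most $m$ biased gadgets into $P_{n,K}$. Given at most $2^{m/12}$ cuts, some $\Phi(y^\omega)$ satisfies all of them, as well as every cut with at most $m$ nonzero coefficients.

**Proof.** First fix $\omega$ and a cut with at most $m$ nonzero coefficients. Keep the value $\omega_g$ for each gadget whose private pairs carry one of those coefficients, and make all other gadgets uniform. This mixture has at most $m$ biased gadgets and agrees with $y^\omega$ on the support of the cut. Hence every $\Phi(y^\omega)$ satisfies the cut.

Now suppose that the given cuts remove every $\Phi(y^\omega)$. One of them is violated on a set $E$ containing at least a $2^{-m/12}$ fraction of all $\omega$. Let $p_g$ be the marginals of the uniform distribution on $E$. Subadditivity of entropy gives

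$$\sum_g\bigl(\log3-\mathrm{Ent}(p_g)\bigr)\le m/12.$$

A biased gadget has entropy at most $3/2$, and $\log3-3/2>1/12$. So at most $m$ gadgets are biased. The average of $\Phi(y^\omega)$ over $E$ thus lies in $P_{n,K}$ and violates a cut, a contradiction. $\square$

**Definition 3.** An *$\ell$-routing* of a circulation expresses it as a nonnegative combination of short cycles and of walks that have at most $\ell$ arcs and both ends in $U$. The *load* on a vertex is the total coefficient of the walks ending there.

By flow conservation, the load also equals the total coefficient of the walks starting there. For a nonempty set $T$ of new vertices, called *hubs*, define

$$h(T,\Lambda)=\frac{\Lambda}{|T|}\sum_{u\in U}\sum_{t\in T}(e_{ut}+e_{tu}).$$

If $y$ has a $(K-2)$-routing with loads at most $\Lambda$, then

$$y+h(T,\Lambda)\in\mathcal C.\tag{3}$$

Indeed, divide each walk equally among the hubs and close it through them. The resulting closed walks have at most $K$ arcs, so they split into short cycles. The unused part of $h(T,\Lambda)$ consists of 2-cycles.

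**Lemma 4.** Consider a clean system on at most $n-|U|$ vertices, and let $1\le\rho\le|U|/(3K^2)$. Suppose that every mixture with at most $m$ biased gadgets has a $(K-2)$-routing with loads at most $\Delta/(6K^2\rho)$. If $\mathcal F$ has at most $2^{m/12}$ cuts with more than $m$ nonzero coefficients, then $\mathrm{LP}_{\mathcal F}>\rho\,\mathrm{OPT}$ for some instance with unit weights.

**Proof.** Take $|T|=\lfloor|U|/(3K^2\rho)\rfloor$ hubs and put $\Lambda=\Delta|T|/|U|$. Then $\Delta/(6K^2\rho)\le\Lambda\le\Delta$. Let

$$\Phi(y)=\frac{y+h(T,\Lambda)}{2K\Delta}.$$

For every mixture $y$, all throughputs of $\Phi(y)$ are at most $1/K$. By (3) and Lemma 1, Lemma 3 applies, so some $x=\Phi(y^\omega)$ satisfies $\mathcal F$.

Let $D$ be the support of $x$, with unit weights. Then $\mathrm{LP}_{\mathcal F}\ge x(D)\ge|U|/(2K)$. Every short cycle of $D$ contains a hub, so $\mathrm{OPT}\le K|T|\le|U|/(3K\rho)$. $\square$

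Every arc of these instances lies on a short cycle through a hub. Deleting unusable arcs in advance therefore does not help.

### 3.4 Cardinality limits of five or more

Finite 3-regular graphs of arbitrarily large girth exist (Erdős and Sachs (1963)). Taking a bipartite double cover, fix a 3-regular bipartite graph $\Gamma$ of girth greater than $2K$, with a proper 3-colouring of its edges. Call its two sides *points* and *lines*, and let each have size $\nu$. The colours make each line an ordered triple of points, and each point occurs exactly once in each position.

For each point $\alpha$, create $q$ cells $(\alpha,1),\dots,(\alpha,q)$. For each line $(\alpha,\beta,\gamma)$ and all $1\le i,j\le q$, create the gadget

$$\bigl((\alpha,i),(\beta,j),(\gamma,j)\bigr).$$

Let $k=K-4$. Two points share at most one line, so this is a system, with $\Delta=3q$ and $|U|=3\nu q$. Every cell is the first cell of exactly $q$ gadgets.

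**Lemma 5.** This system is clean. Every mixture with at most $m$ biased gadgets has a $(K-2)$-routing with loads at most $12m/q$.

**Proof.** [Cleanness] A short cycle in the support of $y^\omega$ projects to a closed walk of length at most $2K$ in $\Gamma$, each step between cells passing through the corresponding line. By the girth condition, the edges used form a tree, and each is traversed equally often in both directions. Hence the three steps around any one line occur equally often.

One turn around a line accounts for $K-2$ arcs, and $2(K-2)>K$. The cycle therefore makes a single turn around a single line. Links preserve $j$, so it goes once around a single gadget, which is impossible.

[Biased gadgets with a heavy cell] Call a cell *heavy* if it lies in more than $q/2$ biased gadgets, and *light* otherwise. There are at most $6m/q$ heavy cells.

Consider a biased gadget $(X,Y,Z)$ containing a heavy cell. Split its flow into walks of $K-2$ arcs going once around it. Let them start and end in $Y$ if $X$ is heavy, and in $X$ otherwise. This puts load 1 on each vertex of the chosen cell. That cell forms a private pair with a heavy cell, so the total load on any vertex from this step is at most $6m/q$.

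[Other biased gadgets] Split the flow of the remaining biased gadgets into *pieces*, each a single arc between cells or a whole link. For a light cell $C$, let $b_C\le q/2$ count these gadgets that contain $C$. At each vertex of $C$, pieces of total coefficient $b_C$ start, and pieces of total coefficient $b_C$ end.

There are $u_C\ge q/2$ unbiased gadgets with first cell $C$. Borrow the fraction $\theta_C=b_C/u_C\le1$ of the flow of each. At every vertex of $C$, the flow borrowed for $C$ supplies entering arcs of total value $b_C$ and leaving arcs of total value $b_C$.

Splitting coefficients as needed, attach one of these arcs before each piece and one after it. The resulting walks have at most $k+2=K-2$ arcs. Use the borrowed links as walks on their own.

All these walks end in second or third cells of lending gadgets. A lender with first cell $C$ puts load $\theta_C$ on each vertex of those two cells. Since its pairs with $C$ are private, the load on any vertex from this step is at most

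$$\sum_C\theta_C\le\frac2q\sum_Cb_C\le\frac{6m}q.$$

What remains is a nonnegative multiple of each unbiased gadget's flow, to which Lemma 2 applies. $\square$

**Proof of Theorem 1.** For the upper bound, use Proposition 2 with factor 2 if $\rho<K^2$. Otherwise use Proposition 1 with $r=\min\{n,\lfloor\rho/K^2\rfloor\}$. This argument works for every $K\ge3$.

For the lower bound, put $q=\lfloor n/(6\nu K)\rfloor$. The system has $3\nu q+6\nu q(K-5)\le n-|U|$ vertices. If $\rho\le\nu q/K^2$, apply Lemmas 4 and 5 with

$$m=\frac{q^2}{24K^2\rho}=\Omega(n^2/\rho).$$

This proves the second assertion of the theorem and the bound $\Omega(n^2/\rho)$ in this range. For larger $\rho$ we have $n^2/\rho=O(n)$. Proposition 4 supplies the bound $\Omega(n)$ for all $\rho$. $\square$

### 3.5 Cardinality limits of three and four

The walks of Lemma 5 are now too long. We use instead a random lift of the triangle construction of Ruzsa and Szemerédi (1978).

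**Lemma 6.** Let $K\in\{3,4\}$. For integers $\kappa\ge3$ and $q\ge1$, put $d=2^\kappa$ and $M=3^\kappa$. There is a clean system with $k=1$, $\Delta=dq$ and $|U|=9Mq$ whose mixtures have entries at most $q$. Every mixture with at most $q^2/(1800M)$ biased gadgets has a 2-routing in which:

- all loads are at most $5q$; and
- the two-arc walks have distinct ends, and those with any given pair of ends have total coefficient at most $3/d$.

**Proof.** [Construction] Create cells $X(i,a)$, $Y(i,a)$ and $Z(i,a)$ for $i\in\mathbb Z_3^\kappa$ and $1\le a\le q$. For each $i$ and each $s\in\{0,1\}^\kappa$, choose a permutation $\pi_{i,s}$ of $\{1,\dots,q\}$. The gadgets are

$$\bigl(X(i,a),\;Y(i+s,a'),\;Z(i+2s,\pi_{i,s}(a'))\bigr),\qquad1\le a,a'\le q.$$

They form a system with the stated parameters. Let $G$ be the graph on the cells that joins the second and third cell of each gadget. Each edge of $G$ lies in exactly $q$ gadgets, which bounds the entries of mixtures.

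Every cycle in the support of $y^\omega$ has length divisible by 3. The arcs of a triangle would come from gadgets with $s_1+s_2=2s_3$. For 0/1 vectors modulo 3, this forces $s_1=s_2=s_3$. The triangle then goes once around a single gadget, which is impossible. So the system is clean.

[Sparsity] Choose the permutations independently and uniformly. For $1\le t\le q/(200M)$, any $2t$ specified edges all occur in $G$ with probability at most $(2/q)^{2t}$. The probability that some $t$ cells of types $Y$ and $Z$ span at least $2t$ edges is thus at most

$$\binom{2Mq}{t}\binom{t^2}{2t}\left(\frac2q\right)^{2t}\le\left(\frac{2\mathrm e^3Mt}{q}\right)^t\le4^{-t}.$$

These bounds sum to less than 1. We may therefore fix permutations for which every nonempty set of $t\le q/(200M)$ cells spans fewer than $2t$ edges.

[Centres] Given the mixture, let $\mathcal H_0$ be the set of cells lying in more than $q$ biased gadgets. Then $|\mathcal H_0|\le q/(600M)$. Enlarge this set by repeatedly adding a cell with at least three $G$-neighbours in it, and call the final set $\mathcal H$. If $\mathcal H_0$ is nonempty, then $2|\mathcal H_0|$ additions would contradict sparsity. Hence $|\mathcal H|\le3|\mathcal H_0|\le q/(200M)$.

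By sparsity, every nonempty subset of $\mathcal H$ has a cell with at most three neighbours in that subset. We can therefore order $\mathcal H$ so that each cell has at most three earlier neighbours. The *centre* of a gadget meeting $\mathcal H$, biased or not, is its earliest cell in $\mathcal H$.

Consider the gadgets containing a given cell $C$ and having a centre other than $C$. At most three of these centres are $G$-neighbours of $C$, and each accounts for at most $q$ gadgets. Every other centre forms a private pair with $C$. So there are at most $3q+|\mathcal H|\le4q$ such gadgets. In particular, each $C\in\mathcal H$ is the centre of $b_C\ge dq-4q\ge dq/2$ gadgets.

[Routing] For $C\in\mathcal H$, let $f$ be the total flow of the gadgets with centre $C$. For $v\in C$, give each walk $(u,v,u')$ the coefficient $f_{uv}f_{vu'}/b_C$. Use single arcs for the rest of $f$ and for biased gadgets without a centre. Apply Lemma 2 to all other gadgets.

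A vertex of a cell $C$ receives load 1 from each gadget containing $C$ that has a different centre. It also receives load 1 from each biased gadget containing $C$ that has no centre, and there are at most $q$ of these. Its load is at most $5q$.

The two ends of a two-arc walk have different types, which determine its direction and the type of its centre. If that type is $X$, each centre contributes at most $1/b_C$ to a given pair of ends. The total is then at most $2|\mathcal H|/(dq)\le2/d$. Otherwise one arc is a link, with flow at most $q/2$, and the other belongs to a private pair. At most three centres then contribute, each at most $q/(2b_C)\le1/d$. $\square$

**Proof of Theorem 2.** For $1\le\rho\le n^{1/5}$, choose the least $\kappa$ with $d\ge480\rho$, and put $q=\lfloor n/(18M)\rfloor$. Then $5q\le\Delta/(96\rho)$. By Lemma 6, Lemma 4 applies with $K=4$ and

$$m=\frac{q^2}{1800M}=\Omega(n^2/M^3)=\Omega(n^2/\rho^5),$$

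since $M^3\le d^5$. Proposition 4 gives the term $n$ and covers larger $\rho$. The remaining claims follow from Proposition 2 and from Theorem 1 and its proof. $\square$

For $K=3$ we need a sharper form of Lemma 1. We use the following theorem (Pippenger and Spencer (1989); in this form, Kahn (1996)). For each $\varepsilon>0$ there is $\delta>0$ with this property. If a hypergraph has edges of size 2 or 3, possibly repeated, with each vertex in at most $R$ edges and each pair in at most $\delta R$ edges, then its edges split into at most $(1+\varepsilon)R$ matchings.

**Lemma 7.** Let $K=3$ and $0<\varepsilon\le1$, with $\delta$ as above. If $x\in\mathcal C$ has throughputs at most $1/(1+\varepsilon)$ and entries at most $\delta/4$, then $x\in P_{n,3}$.

**Proof.** Write $x=\sum\lambda_C\chi^C$. For a large integer $B$, take $\lfloor B\lambda_C\rfloor$ copies of each cycle. A pair $u,v$ lies in at most $B(x_{uv}+x_{vu})\le B\delta/2$ copies. The theorem, with $R=B/(1+\varepsilon)$, splits the copies into $B$ solutions, some possibly empty. Their average tends to $x$ as $B\to\infty$. $\square$

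**Proof of Theorem 3.** By Propositions 2–4, only the quadratic lower bound remains. Choose $0<\varepsilon\le1$ so that $\beta=(1+\varepsilon)(1+2\varepsilon)$ satisfies $\beta\rho<3/2$. Fix $\kappa\ge3$ so large that

$$5/d\le\varepsilon,\qquad3/d\le\varepsilon d/(9M),\qquad2/d\le\delta/4.$$

This is possible because $d^2/M=(4/3)^\kappa$. Use Lemma 6 with $q=\lfloor n/(18M)\rfloor$, and add a set $T$ of $|U|$ hubs. Let $z$ have value $\varepsilon\Delta/|U|=\varepsilon d/(9M)$ on every arc inside $U$ and 0 elsewhere, so that $z$ is a sum of 2-cycles. Put

$$\Phi(y)=\frac{y+z+h(T,\varepsilon\Delta)}{\beta\Delta}.$$

For every mixture $y$, the vector $\Phi(y)$ has throughputs at most $1/(1+\varepsilon)$ and entries at most $2/d$.

Suppose $y$ has at most $m=q^2/(1800M)$ biased gadgets, and take the routing of Lemma 6. A walk $(u,v,u')$ plus the 2-cycle on $u,u'$ equals a triangle plus the single arc $(u,u')$. The vector $z$ has enough of each 2-cycle to replace all two-arc walks in this way, and the loads do not change. So $y+z$ has a 1-routing with loads at most $5q\le\varepsilon\Delta$. By (3) and Lemma 7, $\Phi(y)\in P_{n,3}$.

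By Lemma 3, if $|\mathcal F|\le2^{m/12}$, then some $\Phi(y^\omega)$ satisfies $\mathcal F$. Take $D=A$, with weight 1 on the support of $y^\omega$ and 0 elsewhere. Then $\mathrm{LP}_{\mathcal F}\ge|U|/\beta$.

Since the system is clean, the arcs of weight 1 in any solution form disjoint paths in $U$ with at most two arcs each. Hence $\mathrm{OPT}\le2|U|/3$, and $\mathrm{LP}_{\mathcal F}>\rho\,\mathrm{OPT}$. Finally, $m=\Omega(n^2)$. $\square$

## 4 THE CARDINALITY CONSTRAINED CYCLES AND CHAINS PROBLEM

The SPLIT formulation in Mak-Hau (2015) has variables $x$ for cycle arcs and $y$ for the arcs of chains started by altruistic donors. Define the gap of a family of valid inequalities as in Definition 1, starting from the degree and flow constraints of that formulation.

**Corollary 1.** With $n$ donor–patient pairs, any number of altruistic donors and any chain limit, a family with gap at most $\rho$ has at least $N_K(n,\rho)$ members.

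**Proof.** Setting $y=0$ turns the family into a family $\mathcal F$ of cuts for $P_{n,K}$. Extend an instance of the CCMcP by altruistic donors with no usable arcs. Its optimum is unchanged, and every feasible $x$ of Model 1 gives a feasible point $(x,0)$. Thus $\mathcal F$ has gap at most $\rho$. $\square$

## 5 FUTURE RESEARCH DIRECTIONS

Two ranges remain open. For $K=3$, the exponent falls from $n^2$ to $n$ somewhere between the factors $3/2$ and $7/2$. For $K=4$, our bounds match for fixed $\rho$, but not in their dependence on $\rho$.

The lower bounds concern the size of a family chosen before the instance. They do not rule out efficient separation over a very large family. Nor do Theorems 1 and 2 apply to cuts tailored to the compatibility digraph. Indeed, with $r=1$ the maps $d_i$ used in Proposition 1 depend only on $D$ and $T$, so $2^n$ cuts tailored to $D$ give gap at most $K^2$. For $K\ge4$, the same guarantee takes $2^{\Theta(n^2)}$ cuts chosen on the complete digraph. This suggests building the cuts of a Lagrangean method from distances in the given digraph, as in (1).
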